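\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Lasso Weights for Sparse Logistic Regression:\\ Non-asymptotic Properties for Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast oracle inequalities for the weighted Lasso usually assume a restricted eigenvalue or Stabil condition. We show that the weights can take the place of this assumption. For every $n\times p$ design there are weights, depending on the covariates alone, for which the weighted logistic Lasso has squared prediction error of order $s^2/(\delta n)$, up to logarithms, on all but a fraction $\delta$ of the supports of size $s$. The signs of the coefficients are arbitrary, no condition number appears, and measurement error enters as an additive term. No choice of weights improves this rate in general. The risk averaged over supports has a different optimal rate, $s\,n^{-3/4}$, and weights attaining it can be computed in polynomial time. We also show that, for any matrix in general position, a single weighted basis pursuit recovers all vectors on most supports of size up to about $\sqrt n$. The weights with the $1/n$ rate come from a fixed point argument, and we do not know how to compute them efficiently.
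\end{abstract}

\section{Introduction}

Gene expression studies and other high-throughput experiments produce a binary outcome together with far more covariates than observations. Only a few covariates are expected to matter, so it is common to fit a logistic model with the Lasso penalty of \cite{Tib96}. The covariates in such data are often strongly correlated, and they are measured with error.

Let $X\in\R^{n\times p}$ be the observed design, with rows $X_i$ and columns $x_j$, and let $X^\circ$ hold the true covariates. The responses $Y_i\in\{0,1\}$ are independent, with
\begin{equation}\label{eq:model}
P(Y_i=1)=\psi(X_i^\circ\beta^*),\qquad \psi(t)=\frac{e^t}{1+e^t},
\end{equation}
where $\beta^*$ has at most $s$ non-zero entries. The weighted Lasso replaces the penalty $\|\beta\|_1$ by $\sum_jw_j|\beta_j|$, and the question is how to choose the weights.

The adaptive Lasso of \cite{Zou06} takes them from a pilot fit. Another line of work sets $w_j$ equal to a high-probability bound on the $j$th coordinate of the score, so that it depends on the column $x_j$ only; see \cite{Geer08} and \cite{Kwe16}. Our starting point is \cite{HGZL20}, who calibrate such weights by McDiarmid's inequality, allow for measurement error, and raise the problem of finding optimal weights that give a better convergence rate than the ordinary Lasso. Their oracle inequalities assume the Stabil Condition of \cite{Bun08} or a weighted form of it. These are variants of the restricted eigenvalue condition of \cite{BRT09}.

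Without a condition of this type, best subset selection still has squared prediction error of order $s\log p/n$, whereas the error of the Lasso can be of order $n^{-1/2}$ \citep{DHL17}. Reweighting repairs some of the known examples, and \cite{KKMR24} show that it helps when the correlations come from a few latent variables. However, \cite{ZWJ17} construct a design on which every choice of weights has the slow rate $n^{-1/2}$ for some sparse vector. One can therefore hope only for a result on most supports. \cite{CP09} obtain such a result under a coherence condition. For arbitrary designs, the closest work is \cite{CMS25}. In the linear model they compute, in polynomial time, a change of basis after which a convex program has squared prediction error of order $s^2/\sqrt{\delta n}$ outside a fraction $\delta$ of the supports, up to factors logarithmic in $p$ and doubly logarithmic in a condition number. This is still a slow rate.

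We determine, up to logarithms, what weights depending on the covariates can achieve on an arbitrary design. The contributions are as follows.
\begin{itemize}
\item Every design admits weights for which the weighted Lasso has the fast rate $s^2/(\delta n)$ outside a fraction $\delta$ of the supports, and keeps a slow-rate guarantee on the others (Theorem~\ref{thm:oracle}). The same weights serve for linear regression and for exact recovery (Corollary~\ref{cor:linear}).
\item A convex quadratic program of polynomial size gives weights whose risk, averaged over supports and signs, is of order $s\,n^{-3/4}$ (Theorem~\ref{thm:compute}).
\item Both rates are optimal among all weights that depend on the covariates only (Theorem~\ref{thm:lower}).
\end{itemize}
The first result is an existence theorem. Once its weights are known, each fit is one weighted Lasso, but we do not give a polynomial-time method for finding them.

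Section 2 states the oracle inequalities. Section 3 describes the weights and the geometric theorem behind them, and Section 4 gives the lower bound. All proofs are in Section 5. Throughout, $\|\cdot\|$ is the Euclidean norm, $g\sim N(0,I_n)$, and $C$ denotes an absolute constant.

\section{Weighted Lasso Estimates and Oracle Inequalities}

\subsection{$\ell_1$-penalized logistic regression and its dual polytope}

The design is treated as fixed. We make two assumptions, neither of which restricts the correlations between covariates.
\begin{itemize}
\item \textbf{Assumption 1}: $\beta^*$ lies in a known convex set $\Theta$ on which $\max_i|X_i\beta|\le R$. We write $c_R=\psi'(R)\le1/4$.
\item \textbf{Assumption 2}: The measurement error satisfies $\|(X^\circ-X)\beta^*\|\le\sqrt n\,\varepsilon_n$.
\end{itemize}
The level $\varepsilon_n$ need not be known. The setting of \cite{HGZL20}, which we call the \emph{bounded setting}, is
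\begin{equation}\label{eq:bounded}
\max_{i,j}|X_{ij}|\le L,\qquad \Theta=\{\beta:\|\beta\|_1\le B\},\qquad R=LB .
\end{equation}

Let $\ell(\beta)=n^{-1}\sum_i\{Y_iX_i\beta-\log(1+e^{X_i\beta})\}$. For $w\in[0,\infty)^p$ and $W=\operatorname{diag}(w)$, the estimator is any
\begin{equation}\label{eq:lasso}
\hat\beta\in\operatorname*{argmin}_{\beta\in\Theta}\{-\ell(\beta)+\lambda\|W\beta\|_1\},\qquad \lambda=2/n .
\end{equation}
The weights are not normalized, so fixing $\lambda$ loses no generality.

A \emph{signing} of $H\subset\{1,\dots,p\}$ is a set $A=\{(j,\theta_j):j\in H\}$ with $\theta_j\in\{-1,1\}$. We also call $A$ a \emph{signed support}. A vector $\beta$ \emph{conforms} to $A$ if $(j,\operatorname{sign}\beta_j)\in A$ whenever $\beta_j\neq0$. The KKT conditions lead to the sets
\begin{equation}\label{eq:face}
F_A(w)=\big\{v\in\R^n:\ |\ip{x_j}{v}|\le w_j\text{ for all }j,\quad \theta\ip{x_j}{v}=w_j\text{ for all }(j,\theta)\in A\big\}.
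\end{equation}
Here $F_\emptyset(w)$ is the dual polytope of the Lasso, possibly unbounded, and $F_A(w)$ is one of its faces, possibly empty. The prediction error is controlled by the distance from the noise to this face. For least squares this is well known \citep{CJ13,OH16}, and the logistic version is as follows.

\begin{lemma}\label{lem:basic}
Suppose that Assumptions 1 and 2 hold. Put $\xi=Y-\E Y$ and $\Delta=X(\hat\beta-\beta^*)$. For every $v\in F_\emptyset(w)$,
\begin{equation}\label{eq:basic}
c_R\|\Delta\|^2\le\big(\|\xi-2v\|+\sqrt n\,\varepsilon_n/4\big)\|\Delta\|+2\Gamma(v),\qquad \Gamma(v):=\|W\beta^*\|_1-\ip{v}{X\beta^*}.
\end{equation}
Moreover $0\le\Gamma(v)\le2\|W\beta^*\|_1$, and $\Gamma(v)=0$ if $v\in F_A(w)$ and $\beta^*$ conforms to $A$.
\end{lemma}

\subsection{Oracle inequalities}

For $1\le s\le p$ and $0<\delta\le1$, set
\begin{equation}\label{eq:rho}
\alpha=s\log(2s)\log(2p),\qquad \rho=C\alpha/\sqrt\delta ,
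\end{equation}
with $C$ sufficiently large.

\begin{theorem}\label{thm:oracle}
Let $X$ be any real $n\times p$ matrix. There are weights $w$ and a family $\mathcal E$ of at most $\delta\binom ps$ subsets of size $s$, both depending only on $(X,s,\delta)$, such that the following hold under Assumptions 1 and 2 for every $t>0$.

1. $0\le w_j\le C\|x_j\|\sqrt{\log(2p)}$ for all $j$.

2. If the support of $\beta^*$ is contained in a set $H\notin\mathcal E$ of size $s$, then with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:fast}
\frac{\|X(\hat\beta-\beta^*)\|}{\sqrt n}\le\frac1{c_R}\left(\frac{2\rho+\sqrt{2t}}{\sqrt n}+\frac{\varepsilon_n}4\right).
\end{equation}

3. For every $\beta^*\in\Theta$, the same statement holds after $\sqrt{2\lambda\|W\beta^*\|_1/c_R}$ is added to the right side of \eqref{eq:fast}.
\end{theorem}

\textbf{Remark 1}: For fixed $R$ and $t$, part 2 bounds the squared prediction error by a multiple of
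\[
\frac{s^2\log^2(2s)\log^2(2p)}{\delta n}+\varepsilon_n^2 .
\]
By part 1, $\lambda w_j$ is at most a constant times $(n^{-1}\sum_iX_{ij}^2)^{1/2}\sqrt{\log(2p)/n}$, which is the order of the Type II weight of \cite{HGZL20}. In the bounded setting, an exceptional support therefore costs only the usual additional term $LB\sqrt{\log(2p)/n}$.

\textbf{Remark 2}: The bound carries over to a new observation. Suppose that the rows are i.i.d.\ and satisfy \eqref{eq:bounded}, and let $\E^*$ denote expectation over an independent row $X^*$. Theorem 1 of \cite{SST10}, applied to the squared loss on an $\ell_1$ ball, shows that with probability at least $1-e^{-t}$ all $\beta,\beta'\in\Theta$ satisfy
\[
\E^*\{X^*(\beta-\beta')\}^2\le\frac2n\|X(\beta-\beta')\|^2+CL^2B^2\,\frac{\log^3(2n)\log(2p)+t}{n}.
\]

For the squared loss, no bound on the signal is needed.

\begin{corollary}\label{cor:linear}
Let $w$ and $\mathcal E$ be as in Theorem~\ref{thm:oracle}, and let $\beta^*\in\R^p$ be any vector supported in a set $H\notin\mathcal E$ of size $s$.

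1. If $Y=X\beta^*+\sigma g$ with $\sigma>0$, then with probability at least $1-e^{-t}$ every minimizer $\hat\beta$ of $\frac12\|Y-X\beta\|^2+\sigma\|W\beta\|_1$ over $\R^p$ satisfies $\|X(\hat\beta-\beta^*)\|\le\sigma(\rho+\sqrt{2t})$.

2. If every set of at most $2\rho^2+1$ columns of $X$ is linearly independent, then $\beta^*$ is the unique minimizer of $\|W\beta\|_1$ subject to $X\beta=X\beta^*$.
\end{corollary}

Part 2 asks only for linear independence, however nearly it fails. In the terminology of \cite{Don06}, any $p\ge n$ vectors in general position in $\R^n$ can be rescaled so that their symmetric convex hull is weakly neighborly up to order $\sqrt n$, apart from logarithmic factors.

\section{Data-dependent Weights}

Weights based on concentration inequalities ensure that the noise lies in the polytope $F_\emptyset(w)$. Lemma~\ref{lem:basic} asks for more, namely that the noise be close to the face $F_A(w)$, and this ties the weights of different columns together. Suppose for instance that $x_3=x_1+x_2$. The face of $\{(1,1),(2,1)\}$ is empty unless $w_3\ge w_1+w_2$, and the face of $\{(3,1)\}$ is empty unless $w_3\le w_1+w_2$. A design may contain many such relations, exact or approximate and at many scales. The next theorem, which is the core of the paper, says that one weight vector can accommodate nearly all supports at once.

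\begin{theorem}\label{thm:geometry}
Let $X$ be any real $n\times p$ matrix and let $\rho$ be as in \eqref{eq:rho}. There are weights $0\le w_j\le C\|x_j\|\sqrt{\log(2p)}$ and a family $\mathcal E$ of at most $\delta\binom ps$ subsets of size $s$ such that
\begin{equation}\label{eq:geometry}
\E\dist\big(g,F_A(w)\big)\le\rho
\end{equation}
for $A=\emptyset$ and for every signing $A$ of every set $H\notin\mathcal E$ of size $s$.
\end{theorem}

The distance to the empty set is infinite, so these faces are in particular non-empty. These are the weights used in Section 2.

We now turn to weights that can be computed. In the bounded setting, define for a signed support $A$
\[
\mathcal R_A(w)=\sup\ \frac1n\,\E\|X(\hat\beta-\beta^*)\|^2 ,
\]
where the supremum is over all $\beta^*\in\Theta$ conforming to $A$ and all $X^\circ$ satisfying Assumption 2. Let $\bar{\mathcal R}(w)$ be the average of $\mathcal R_A(w)$ over the $2^s\binom ps$ signed supports of size $s$. Lemma~\ref{lem:basic} suggests the criterion
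\begin{equation}\label{eq:Psi}
\Psi_A(w,z)=\min_{v\in F_\emptyset(w)}\Big\{\|z-2v\|^2+B\max_{(j,\theta)\in A}\big(w_j-\theta\ip{x_j}{v}\big)\Big\},
\end{equation}
which is jointly convex in $(w,z)$. Put $\bar w=CL\sqrt{n\log(2p)}$ and $M=n+B\bar w+2$. The procedure is as follows.
\begin{itemize}
\item[-] Draw $T=\lceil pM^3\rceil$ independent pairs $(A_l,Z_l)$, where $A_l$ is a uniform signed support of size $s$ and $Z_l$ is an independent uniform vector in $\{-1,1\}^n$.
\item[-] Minimize $T^{-1}\sum_l\Psi_{A_l}(w,Z_l)$ over $w\in[0,\bar w]^p$. With one vector $v_l$ and one scalar for each maximum, this is a convex quadratic program.
\item[-] Round each coordinate up to a multiple of $1/B$, and call the result $\hat w$.
\end{itemize}
The procedure never looks at the responses. Its running time is polynomial in $n$, $p$, $LB$ and the length of the input.

\begin{theorem}\label{thm:compute}
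In the bounded setting, with probability at least $1-e^{-p}$ over the draws,
\[
\bar{\mathcal R}(\hat w)\le\frac{C}{c_R^2}\left\{\frac{\alpha\,(LB)^{1/2}\log^{1/4}(2p)}{n^{3/4}}+\frac{\alpha^2}{n}+\varepsilon_n^2\right\}.
\]
\end{theorem}

\section{Optimality of the Rates}

The factor $s^2/\delta$ comes from a birthday effect: a random support may contain two nearly parallel columns with opposite signs. The design below consists of nearly parallel pairs, as in \cite{ZWJ17}, with each column repeated. \cite{CMS25} find the same threshold $s^2/\delta$ for their preconditioners.

\begin{theorem}\label{thm:lower}
Let $n\ge2^{14}$ be a power of two, let $s\ge2$, let $N$ be an even integer with $s^2\le N\le\sqrt n$, and let $p$ be a multiple of $2N$. There is a design in the bounded setting with $L=1$, $B=2$ and $\varepsilon_n=0$ for which every $w\in[0,\infty)^p$ satisfies at least one of the following.

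(a) $\mathcal R_A(w)\ge N/(36n)$ for every signed support $A$.

(b) $\mathcal R_A(w)\ge1/(25\sqrt n)$ for a fraction at least $s^2/(50N)$ of the signed supports of size $s$.
\end{theorem}

Suppose that $2s^2\le\sqrt n$ and $\delta\le1/100$. Take for $N$ the largest even integer below $\min\{s^2/(50\delta),\sqrt n\}$. Then every $w$ has risk at least $N/(36n)$ on more than a fraction $\delta$ of the supports. Taking instead an even integer nearest to $sn^{1/4}$ shows that $\bar{\mathcal R}(w)$ is at least a constant times $sn^{-3/4}$. Table~\ref{tab:rates} collects the resulting rates.

\begin{table}[ht]
\centering
\caption{Squared prediction error of the best weights on the worst design, up to logarithms, in the bounded setting with $L=1$, $B=2$, $\varepsilon_n=0$ and $8\le2s^2\le\sqrt n$.}
\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\hline
Criterion & Rate & Attained by\\
\hline
Worst support & $n^{-1/2}$ & the ordinary Lasso\\
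Average over signed supports & $s\,n^{-3/4}$ & Theorem~\ref{thm:compute}\\
All but a fraction $\delta$, for $s^2/\sqrt n\le\delta\le1/100$ & $s^2/(\delta n)$ & Theorem~\ref{thm:oracle}\\
\hline
\end{tabular}
\end{table}

\section{Proofs}

\subsection{The Proof of Theorem~\ref{thm:geometry}}

We first treat one-sided constraints. Let $m\ge2$, let $u_1,\dots,u_m\in\R^n$ have norm at most one, and let $U$ be the matrix with these rows. For $w\in\R^m$, with entries of either sign, and $A\subset[m]=\{1,\dots,m\}$, put
\[
P_A(w)=\{v:Uv\le w,\ \ip{u_a}{v}=w_a\text{ for }a\in A\},\qquad D_A(w)=\E\dist(g,P_A(w)).
\]
Fix $1\le\nu\le m$ and $C_0=10^5$. We call $A$ \emph{bad for $w$} if
\begin{equation}\label{eq:bad}
D_A(w)>C_0\,\nu\log m\qquad\text{or}\qquad w_a>C_0\sqrt{\log m}\ \text{ for some }a\in A.
\end{equation}
A superset of a bad set is bad. Also, each $A$ is bad for an open set of $w$. Indeed, the set $\{(w,v):v\in P_A(w)\}$ is closed, so $w\mapsto\dist(z,P_A(w))$ is lower semicontinuous for each $z$, and so is $D_A$ by Fatou's lemma.

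For $\pi\in[0,\infty)^m$, let $A(\pi)$ be the random set that contains each $a$ independently with probability $1-e^{-\pi_a}$.

\begin{proposition}\label{prop:main}
Let $\pi^0:\R^m\to[1/m,\infty)^m$ be continuous, with $\sum_a\pi^0_a(w)=\nu$ for all $w$. Then there is $w\in\R^m$ such that $A(\pi^0(w))$ is bad for $w$ with probability at most $1/4$.
\end{proposition}

We argue by contradiction. If every $w$ fails, we attach to each $w$ a potential in two variables $(z,\pi)$. It is small at $(0,\pi^0(w))$. It is large whenever $Uz\le w$ and $\pi$ is concentrated on the constraints that are tight at $z$. Step 1 shows that the potential has many directions of small curvature. Step 2 uses them to move $(z,\pi)$, continuously in $w$, while keeping the potential small. Step 3 uses Brouwer's theorem to find a $w$ at which the potential must nevertheless be large. Step 4 deduces the theorem.

Walks that are orthogonal to the gradient of a potential and follow directions of small curvature are familiar from discrepancy theory \citep{LRR17,PV23} and from games for curvature flow \citep{KS06}. Here the walk has to depend continuously on an $m$-dimensional parameter.

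We use the constants
\[
\eta=\frac1{16m},\qquad \gamma=\frac1{48\,\nu\log m},\qquad k=\lceil4/\gamma^2\rceil+4,\qquad r=200\sqrt k .
\]
They satisfy $96\,\nu\log m\le\sqrt k\le100\,\nu\log m$, so that $2r\le C_0\nu\log m$. If $n<k$, take $w=0$. Then $0\in P_A(0)$ and $D_A(0)\le\sqrt n$, so no set is bad. We therefore assume $n\ge k$, and write $n'=n-k+1$.

\subsection{Step 1: A potential with many directions of small curvature}

Choose smooth functions $q:\R\to(0,1)$ and $h:\R\to(0,\infty)$, constant near $+\infty$ and near $-\infty$, such that $q(x)=1-e^{-x}$ and $h(x)=1/x$ on $[\eta,2m]$, and
\begin{equation}\label{eq:qh}
(q')^2\le h\,q(1-q),\qquad (q'')^2\le h^2q(1-q)\qquad\text{on }\R .
\end{equation}
On $[\eta,2m]$ these inequalities read $x\le e^x-1$ and $x^2\le e^x-1$, and they are strict. So we may extend $q$ first and then take $h$ large enough outside the interval. Let $h_0=\inf h>0$. Let $\omega$ be the function with $\omega''=-h$ that equals $x\log(2m/x)$ on $[\eta,2m]$. It is non-negative on that interval. Finally let
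\[
\Lambda(z)=\frac1{\log m}\log\Big(1+\sum_ae^{\sqrt{\log m}\,\ip{u_a}{z}}\Big).
\]
This function is convex and non-negative, and
\begin{equation}\label{eq:Lambda}
\Lambda(0)\le2,\qquad \tr\nabla^2\Lambda\le1,\qquad \Lambda(z)\ge\max_a\ip{u_a}{z}/\sqrt{\log m}.
\end{equation}

A \emph{test} is a pair $(f,\phi)$, where $f:\R^n\to[0,\infty)$ is $1$-Lipschitz and $\phi$ maps the subsets of $[m]$ into $[0,1]$. Put $f_t(z)=\E f(z+\sqrt t\,g)$. For $\pi\in\R^m$, let $\Phi(\pi)$ be the expectation of $\phi$ at a random set that contains each $a$ independently with probability $q(\pi_a)$. The potential of the test is
\begin{equation}\label{eq:V}
V(t,z,\pi)=\frac{f_t(z)+\sqrt k\,\Lambda(z)}{r}+\Phi(\pi)+\gamma\sum_a\omega(\pi_a),\qquad \frac1n\le t\le1 .
\end{equation}
The tests form a convex set, and $V$ is an affine function of the test. All partial derivatives of $V$ of orders two and three are bounded, uniformly in $(t,z,\pi)$ and in the test.

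We rescale the last variable by writing $\pi=Qy$ with $Q^2=4n/(\gamma h_0)$. Below, $\nabla V$ and $\nabla^2V$ are taken with respect to $(z,y)\in\R^{n+m}$.

\begin{lemma}\label{lem:index}
For every test and every $(t,z,\pi)$, the matrix
\[
S=n'\,\nabla^2V-\Big(2\,\partial_tV+\frac3r\sqrt{k/t}\Big)I
\]
has at least $m+4$ negative eigenvalues.
\end{lemma}

\begin{proof}
The matrix is block diagonal, and we treat the two blocks separately.

\emph{The $z$-block.} Gaussian integration by parts gives $\partial_i\partial_jf_t(z)=t^{-1/2}\,\E\{g_j\,\partial_if(z+\sqrt t\,g)\}$. Bessel's inequality in $j$ and the bound $\|\nabla f\|\le1$ then give $\|\nabla^2f_t\|_F\le t^{-1/2}$ in Frobenius norm. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $\nabla^2(f_t+\sqrt k\Lambda)$. Since $\Lambda$ is convex, $\sum_{i<k}\mu_i\ge-\sqrt{k/t}$. Hence
\[
n'\mu_k\le\sum_{i\ge k}\mu_i\le\tr\nabla^2f_t+\sqrt k+\sqrt{k/t}<\tr\nabla^2f_t+3\sqrt{k/t}.
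\]
By the heat equation, $2\,\partial_tV=r^{-1}\tr\nabla^2f_t$. So this block has at least $k$ negative eigenvalues. We also record that $|2\,\partial_tV|\le\sqrt{n/t}\le n$.

\emph{The $y$-block.} Write $\Phi(\pi)=\varphi(q_1,\dots,q_m)$, where $q_a=q(\pi_a)$ and $\varphi$ is multilinear. Put $v_a=q_a(1-q_a)$. In the orthonormal product basis of the independent Bernoulli variables, the coefficients of $\phi$ of degrees one and two are $\sqrt{v_a}\,\partial_a\varphi$ and $\sqrt{v_av_b}\,\partial_a\partial_b\varphi$. Therefore
\[
\sum_av_a(\partial_a\varphi)^2+\sum_{a<b}v_av_b(\partial_a\partial_b\varphi)^2\le\operatorname{Var}(\phi)\le\tfrac14 .
\]
The Hessian $\nabla_\pi^2\Phi$ has diagonal entries $q''(\pi_a)\partial_a\varphi$ and off-diagonal entries $q'(\pi_a)q'(\pi_b)\partial_a\partial_b\varphi$. With $G=\operatorname{diag}(h(\pi_a))$, \eqref{eq:qh} gives
\[
\|G^{-1/2}\,\nabla_\pi^2\Phi\,G^{-1/2}\|_F\le1 .
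\]
This matrix thus has at most $4/\gamma^2\le k-4$ eigenvalues above $\gamma/2$. On a subspace of codimension at most $k-4$, the quadratic form $\nabla^2_\pi V=\nabla_\pi^2\Phi-\gamma G$ is consequently at most $-\gamma h_0I/2$. There we have $\nabla_y^2V\le-2nI$, and the $y$-block of $S$ is negative definite. The two blocks together give at least $k+m-(k-4)$ negative eigenvalues.
\end{proof}

\subsection{Step 2: A walk that is continuous in the weights}

The count in Lemma~\ref{lem:index} exceeds the dimension of $w$. This allows a continuous choice of direction, by a standard general position argument.

\begin{lemma}\label{lem:section}
Let $\Omega\subset\R^m$ be a compact cube. Let $S(w)$ be a symmetric matrix, continuous in $w\in\Omega$, with at least $m+1$ negative eigenvalues at every point. Then there is a continuous unit vector field $\zeta$ on $\Omega$ with $\zeta^TS\zeta<0$.
\end{lemma}

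\begin{proof}
The $(m+1)$st smallest eigenvalue is at most $-3c$ on $\Omega$, for some $c>0$. By polynomial approximation of $S+cI$, there is a Lipschitz symmetric $\tilde S$ with $S\preceq\tilde S\preceq S+2cI$. Its negative part $\tilde S_-$ is Lipschitz and has at least $m+1$ singular values of size at least $c$.

Let $b$ be uniform in the unit ball. Then $P(\|\tilde S_-(w)b\|\le\epsilon)=O(\epsilon^{m+1})$, uniformly in $w$. If $\tilde S_-(w)b=0$ for some $w\in\Omega$, then $\|\tilde S_-(w')b\|=O(\epsilon)$ at one of the $O(\epsilon^{-m})$ points $w'$ of an $\epsilon$-net. This has probability $O(\epsilon)$. Hence there is $b$ for which $\tilde S_-b$ vanishes nowhere, and we take $\zeta=\tilde S_-b/\|\tilde S_-b\|$.
\end{proof}

\begin{lemma}\label{lem:walk}
Let $\Omega\subset\R^m$ be a compact cube. For $w\in\Omega$, let $V^w$ be the potential of a convex combination of finitely many fixed tests, with coefficients continuous in $w$. There are continuous maps $z:\Omega\to\R^n$ and $\pi:\Omega\to\R^m$ such that, at every $w\in\Omega$,
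\begin{gather}
V^w(1/n,z,\pi)\le V^w(1,0,\pi^0)+\tfrac1{40},\label{eq:walk1}\\
|\ip{\one}{\pi-\pi^0}|\le1,\qquad|\ip{w}{\pi-\pi^0}|\le1,\qquad\|z\|\le M_0,\qquad\|\pi-\pi^0\|\le M_0.\label{eq:walk2}
\end{gather}
The number $M_0$ does not depend on $\Omega$, on the tests or on the coefficients.
\end{lemma}

\begin{proof}
Start from $(t,z,\pi)=(1,0,\pi^0(w))$, and decrease $t$ to $1/n$ in equal steps of length $\tau$. Suppose that the current state is continuous in $w$, and let $S(w)$ be the matrix of Lemma~\ref{lem:index} at that state. Put
\[
b_1=\nabla V^w,\qquad b_2=(0,\one),\qquad b_3=(0,w).
\]
For any $\kappa>0$, the matrix $S+\kappa\sum_{i=1}^3b_ib_i^T$ has at least $m+1$ negative eigenvalues. Take $\kappa=\tau^{-2}\max_\Omega\|S\|_{\rm op}$. Lemma~\ref{lem:section} gives a continuous unit field $\zeta$ with
\[
\zeta^TS\zeta<0,\qquad|\ip{b_i}{\zeta}|\le\tau\quad(i=1,2,3).
\]
Replace $(z,y)$ by $(z,y)+\sqrt{n'\tau}\,\zeta$ and $t$ by $t-\tau$. The new state is continuous in $w$. By Taylor's formula, the change in $V^w$ is
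\[
-\tau\,\partial_tV^w+\sqrt{n'\tau}\,\ip{b_1}{\zeta}+\frac{n'\tau}2\,\zeta^T\nabla^2V^w\zeta+O(\tau^{3/2})\le\frac{3\tau}{2r}\sqrt{k/t}+O(\tau^{3/2}).
\]
The changes in $\ip{\one}{\pi}$ and $\ip{w}{\pi}$ are $O(\tau^{3/2})$. None of the implied constants depends on $\Omega$, the tests or the coefficients.

Summing over the steps, $V^w$ increases by at most $3\sqrt k/r+O(\sqrt\tau)=3/200+O(\sqrt\tau)$, and the two inner products change by $O(\sqrt\tau)$. Fix $\tau$ small enough for \eqref{eq:walk1} and the first two bounds in \eqref{eq:walk2}. The total length of the walk in the coordinates $(z,y)$ is at most $\sqrt{n'/\tau}$, which gives $M_0$.
\end{proof}

\subsection{Step 3: The fixed point}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Suppose that $A(\pi^0(w))$ is bad for $w$ with probability greater than $1/4$, for every $w$. Put
\[
M_1=2m(2+\sqrt m\,M_0^2),\qquad\Omega=[-M_0,M_0+M_1]^m .
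\]

\emph{A test for each weight vector.} Fix $w'\in\Omega$. Let $\mathcal B$ be the family of sets of size at most $16\nu$ that are bad for $w'$. Let $\mathcal Y$ be the union of the faces $P_A(w')$ over those $A\in\mathcal B$ with $D_A(w')>2r$. Define
\[
f(z)=\{r-\dist(z,\mathcal Y)\}_+,\qquad\phi(A)=1\{A\notin\mathcal B\}.
\]
By Markov's inequality, $|A(\pi^0(w'))|>16\nu$ has probability at most $1/16$. Hence $\Phi(\pi^0(w'))<13/16$. By Gaussian concentration, $g$ is within distance $r$ of any one of the faces in $\mathcal Y$ with probability at most $e^{-r^2/2}$. Hence
\[
f_1(0)=\E f(g)\le r\,(m+1)^{16\nu}e^{-r^2/2}\le1 .
\]
There is a neighborhood of $w'$ in which every $w$ has the following three properties:
\begin{itemize}
\item[(i)] $\Phi(\pi^0(w))<13/16$;
\item[(ii)] $\|w-w'\|_\infty<1$;
\item[(iii)] for every $A$, each $z\in P_A(w)$ with $\|z\|\le M_0$ satisfies $\dist(z,P_A(w'))<1$.
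\end{itemize}
For (iii), note that if $w^l\to w'$ and $z^l\in P_A(w^l)$ is bounded, then every limit point of $z^l$ lies in $P_A(w')$. Since $\sum_a\omega(\pi_a^0)\le\nu\log(2m^2)\le3\nu\log m$, the potential of this test satisfies
\begin{equation}\label{eq:start}
V(1,0,\pi^0(w))\le\frac{1+2\sqrt k}{r}+\frac{13}{16}+\frac1{16}\le0.89
\end{equation}
throughout the neighborhood.

Cover $\Omega$ by finitely many such neighborhoods, with centers $w^i$, families $\mathcal B^i$, tests $(f^i,\phi^i)$ and potentials $V^i$. Take a subordinate partition of unity $(\chi_i)$ and put $V^w=\sum_i\chi_i(w)V^i$. Lemma~\ref{lem:walk} and \eqref{eq:start} give continuous maps $z$ and $\pi$ that satisfy \eqref{eq:walk2} and
\begin{equation}\label{eq:small}
V^w(1/n,z(w),\pi(w))\le0.915<\tfrac{15}{16}\qquad\text{for all }w\in\Omega .
\end{equation}

\emph{Complementarity.} We use the classical projection argument for variational inequalities \citep{HS66}. Let $\Pi$ be the Euclidean projection onto $\Sigma=\{d\in\R^m:d\ge0,\ \|d\|_1\le M_1\}$. The map
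\[
w\mapsto Uz(w)+\Pi\big(w-Uz(w)-\pi(w)+\eta\one\big)
\]
is continuous and sends $\Omega$ into itself. By Brouwer's theorem it has a fixed point $w$, at which all quantities are evaluated from now on. The slack $d=w-Uz$ lies in $\Sigma$ and satisfies
\begin{equation}\label{eq:VI}
\ip{\pi-\eta\one}{d'-d}\ge0\qquad\text{for all }d'\in\Sigma .
\end{equation}
Taking $d'=0$ and using \eqref{eq:walk2}, we get
\[
0\ge\ip{\pi-\eta\one}{d}=\ip{\pi^0-\eta\one}{d}+\ip{\pi-\pi^0}{w}-\ip{\pi-\pi^0}{Uz}\ge\frac{\|d\|_1}{2m}-1-\sqrt m\,M_0^2 .
\]
Thus $\|d\|_1<M_1$, so any one coordinate of $d$ can be increased within $\Sigma$. Then \eqref{eq:VI} gives $\pi_a\ge\eta$ for all $a$. Let $I=\{a:d_a=0\}$. As $\ip{\pi-\eta\one}{d}\le0$, we have $\pi_a=\eta$ for $a\notin I$. Moreover $z\in P_I(w)$, and $\pi_a\le\nu+1\le2m$ by \eqref{eq:walk2}. In particular every term in \eqref{eq:V} is non-negative at $(z,\pi)$.

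\emph{The contradiction.} Fix $i$ with $\chi_i(w)>0$. By \eqref{eq:bad}, at least one of the following cases occurs.
\begin{itemize}
\item No subset of $I$ belongs to $\mathcal B^i$. Then $\Phi^i(\pi)\ge P(A(\pi)\subset I)\ge1-m\eta=15/16$.
\item Some $A\subset I$ in $\mathcal B^i$ has $D_A(w^i)>2r$. Since $z\in P_A(w)$, property (iii) gives $f^i(z)\ge r-1$. Hence $f^i_{1/n}(z)/r\ge1-2/r\ge15/16$.
\item Some $a\in I$ has $w^i_a>C_0\sqrt{\log m}$. Since $\ip{u_a}{z}=w_a$, property (ii) and \eqref{eq:Lambda} give $\Lambda(z)\ge C_0-2$. Hence $\sqrt k\,\Lambda(z)/r\ge1$.
\end{itemize}
In each case $V^i(1/n,z,\pi)\ge15/16$. Averaging over $i$ contradicts \eqref{eq:small}.
\end{proof}

\subsection{Step 4: All signs and a small exceptional set}

We use the Kahn--Kalai conjecture, proved by \cite{PP24}, in the following form.

\begin{lemma}[Park and Pham]\label{lem:PP}
There is an absolute constant $K\ge1$ with the following property. Let $\mathcal F$ be an increasing family of subsets of a finite set, whose minimal members have at most $s$ elements. Suppose that a random set containing each element independently with probability $q_0$ belongs to $\mathcal F$ with probability at most $1/2$. If $0<\kappa\le q_0/\{K\log(2s)\}$, then there is a family $\mathcal C$ such that every member of $\mathcal F$ contains a member of $\mathcal C$, and $\sum_{J\in\mathcal C}\kappa^{|J|}\le1/2$.
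\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:geometry}]
Take $m=2p$ and index the constraints by $a=(j,\theta)$. Put $u_{(j,\theta)}=\theta x_j/\|x_j\|$, with $u_{(j,\theta)}=0$ if $x_j=0$. Let
\[
\nu=1+4Ks\log(2s)/\sqrt\delta .
\]
If $\nu>m$, zero weights suffice, since every face is then the orthogonal complement of the column space and $\sqrt p\le\rho$. So assume $\nu\le m$, and let $A_0=A\big((\nu-1)\one/m\big)$.

We claim that some $w\in\R^m$ satisfies
\begin{equation}\label{eq:link}
P\big(A_0\cup\{a\}\text{ is bad for }w\big)\le\tfrac12\qquad\text{for every }a .
\end{equation}
Otherwise the sets $O_a$ on which this probability exceeds $1/2$ form an open cover of $\R^m$. Take a subordinate partition of unity $(\chi_a)$ and put $\pi_a^0(w)=(\nu-1)/m+\chi_a(w)$. Then $A(\pi^0(w))$ has the law of the union of $A_0$ and an independent set $A(\chi(w))$. The latter is non-empty with probability $1-e^{-1}$, and each of its elements $a$ has $w\in O_a$. So the union is bad with probability at least $(1-e^{-1})/2>1/4$, for every $w$. This contradicts Proposition~\ref{prop:main}.

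Fix $w$ satisfying \eqref{eq:link}. No singleton is bad, so $\emptyset$ is not bad and $w_a\le C_0\sqrt{\log m}$ for all $a$. Let $\mathcal F$ be the family of sets that contain a bad set of size at most $s$, and let
\[
\mathcal F_a=\{J\subset[m]\setminus\{a\}:J\cup\{a\}\in\mathcal F\}.
\]
The inclusion probability of $A_0$ is at least $(\nu-1)/(2m)$. By \eqref{eq:link}, Lemma~\ref{lem:PP} therefore applies to $\mathcal F$ and to each $\mathcal F_a$ with $\kappa=s/(p\sqrt\delta)$. Call the resulting families $\mathcal C$ and $\mathcal C_a$. None of them contains $\emptyset$. In $\mathcal C$, replace each singleton $\{a\}$ by the sets $\{a\}\cup J$ with $J\in\mathcal C_a$. This gives a family $\mathcal C'$ of sets of size at least two, with $\sum_{J\in\mathcal C'}\kappa^{|J|}\le1/2$, and every member of $\mathcal F$ contains one of them.

Let $\mathcal E$ consist of the sets of size $s$ that have a bad signing, and let $H$ be a uniform set of size $s$. A signing of $H$ can contain $J$ only if $J$ involves $|J|$ distinct columns, all in $H$. This has probability at most $(s/p)^{|J|}$. Hence
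\[
P(H\in\mathcal E)\le\sum_{J\in\mathcal C'}(\kappa\sqrt\delta)^{|J|}\le\delta .
\]

It remains to make the weights symmetric. Put $\tilde w_j=\|x_j\|(w_{(j,1)}+w_{(j,-1)})/2$. This is non-negative because $P_\emptyset(w)$ is non-empty, and it is at most $C_0\|x_j\|\sqrt{\log(2p)}$. Write $-A$ for $A$ with all signs reversed. If $v\in P_A(w)$ and $v'\in P_{-A}(w)$, then $(v-v')/2\in F_A(\tilde w)$. Therefore
\[
\dist(g,F_A(\tilde w))\le\tfrac12\dist(g,P_A(w))+\tfrac12\dist(-g,P_{-A}(w)).
\]
If $A=\emptyset$ or $A$ is a signing of some $H\notin\mathcal E$, then neither $A$ nor $-A$ is bad. The expectation of the right side is then at most $C_0\nu\log m\le\rho$.
\end{proof}

\subsection{The Proofs of Lemma~\ref{lem:basic} and Theorem~\ref{thm:oracle}}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Apply $\psi$ to vectors coordinatewise. The first-order condition for \eqref{eq:Psi}'s underlying estimator \eqref{eq:lasso}, together with $\|W\hat\beta\|_1\ge\ip{v}{X\hat\beta}$, gives
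\[
\ip{Y-\psi(X\hat\beta)}{\Delta}\ge2\big(\|W\hat\beta\|_1-\|W\beta^*\|_1\big)\ge2\ip{v}{\Delta}-2\Gamma(v).
\]
Since $\psi'\ge c_R$ on $[-R,R]$,
\[
c_R\|\Delta\|^2\le\ip{\psi(X\hat\beta)-\psi(X\beta^*)}{\Delta}\le\ip{Y-\psi(X\beta^*)-2v}{\Delta}+2\Gamma(v).
\]
As $\psi$ is $\frac14$-Lipschitz, $\|Y-\psi(X\beta^*)-\xi\|\le\sqrt n\,\varepsilon_n/4$. This proves \eqref{eq:basic}. The statements about $\Gamma$ follow from \eqref{eq:face}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Take $w$ and $\mathcal E$ from Theorem~\ref{thm:geometry}, which gives part 1. Let $Z$ be uniform on $\{-1,1\}^n$. Every convex function $f$ on $\R^n$ satisfies
\begin{equation}\label{eq:order}
\E f(\xi)\le\E f(Z)\le\E f\big(2\sqrt{2/\pi}\,Z\big)\le\E f(2g).
\end{equation}
The first two inequalities follow one coordinate at a time, because a convex function lies below its chords. The third is Jensen's inequality given the signs of $g$.

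Let $A$ satisfy \eqref{eq:geometry}, and apply \eqref{eq:order} to $f=\dist(\cdot,2F_A(w))$. This gives $\E f(\xi)\le2\rho$. A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $\sqrt{2t}$ with probability at most $e^{-t}$ \citep[Theorem 6.10]{BLM13}. So with probability at least $1-e^{-t}$, some $v\in F_A(w)$ has $\|\xi-2v\|\le2\rho+\sqrt{2t}$. Solving \eqref{eq:basic} for $\|\Delta\|$ gives
\[
\|\Delta\|\le c_R^{-1}\big(2\rho+\sqrt{2t}+\sqrt n\,\varepsilon_n/4\big)+\sqrt{2\Gamma(v)/c_R}.
\]
For part 2, choose a signing $A$ of $H$ to which $\beta^*$ conforms, so that $\Gamma(v)=0$. For part 3, choose $A=\emptyset$ and use $\Gamma(v)\le n\lambda\|W\beta^*\|_1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:linear}}

\begin{proof}
Let $A$ be a signing of $H$ to which $\beta^*$ conforms. The proof of Lemma~\ref{lem:basic}, with $\psi$ replaced by the identity, gives $\|X(\hat\beta-\beta^*)\|\le\sigma\dist(g,F_A(w))$. Part 1 follows from \eqref{eq:geometry} and Gaussian concentration.

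For part 2, suppose that $X\beta=X\beta^*$ and $\|W\beta\|_1\le\|W\beta^*\|_1$. Every $v\in F_A(w)$ satisfies
\[
\|W\beta^*\|_1=\ip{v}{X\beta}=\sum_j\beta_j\ip{x_j}{v}\le\|W\beta\|_1 ,
\]
so equality holds term by term. Let $J$ be the union of the supports of $\beta$ and $\beta^*$. Then $\ip{x_j}{\cdot}$ is constant on $F_A(w)$ for each $j\in J$. If the columns in $J$ have rank $l$, the face lies in an affine subspace of codimension $l$, and so $\rho\ge\E\|(g_1,\dots,g_l)\|\ge\sqrt{l/2}$. Thus $l\le2\rho^2$. By the hypothesis these columns are linearly independent, and $\beta=\beta^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compute}}

\begin{proof}
If $\beta^*\in\Theta$ conforms to $A$, then $\Gamma(v)$ is at most the second term in \eqref{eq:Psi}. Inequality \eqref{eq:basic} gives
\[
\|\Delta\|^2\le c_R^{-2}\big(\|\xi-2v\|+\sqrt n\,\varepsilon_n/4\big)^2+4\Gamma(v)/c_R .
\]
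We use $c_R\le1/4$, minimize over $v$ and apply \eqref{eq:order}. This yields
\begin{equation}\label{eq:surrogate}
\bar{\mathcal R}(w)\le c_R^{-2}\{2\bar\Psi(w)/n+\varepsilon_n^2\},\qquad\bar\Psi(w):=\E\,\Psi_{A_1}(w,Z_1).
\end{equation}

Let $w^*\in[0,\bar w]^p$ be given by Theorem~\ref{thm:geometry} with $\delta=\min\{1,\alpha/\sqrt{B\bar w}\}$. The variance of a $1$-Lipschitz function of $g$ is at most one. So if the support of $A$ is not in $\mathcal E$, the point of $F_A(w^*)$ nearest to $g$ shows that $\E\Psi_A(w^*,2g)\le4(\rho^2+1)$. For the other $A$, the nearest point of $F_\emptyset(w^*)$ gives the same bound with $2B\bar w$ added. By \eqref{eq:order},
\begin{equation}\label{eq:value}
\bar\Psi(w^*)\le4(\rho^2+1)+2\delta B\bar w\le C\big(\alpha^2+\alpha\sqrt{B\bar w}\big).
\end{equation}

The output $\hat w$ lies in a fixed grid of at most $M^p$ points. At these points and at $w^*$, the choice $v=0$ shows that $0\le\Psi_A(w,Z)\le M$. By Hoeffding's inequality, the sample average is within one of $\bar\Psi$ at all of them, except with probability at most $4M^pe^{-2T/M^2}\le e^{-p}$. Rounding up enlarges $F_\emptyset(w)$ and increases each $\Psi_A$ by at most one. Hence $\bar\Psi(\hat w)\le\bar\Psi(w^*)+3$. The theorem now follows from \eqref{eq:surrogate} and \eqref{eq:value}.
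\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let $e_1,\dots,e_N,f_1,\dots,f_N$ be distinct columns of a Hadamard matrix of order $n$, and put $\epsilon=n^{-1/4}$. The design has $N$ blocks. Block $c$ consists of $p/(2N)$ copies of each of the two vectors $(e_c\pm\epsilon f_c)/2$. Call a block \emph{light} if it contains a column with $2w_j\le\sqrt n/20$, and \emph{heavy} otherwise.

Let $\hat\xi=Y-\psi(X\hat\beta)$, so that $\|\hat\xi-\xi\|\le\|\Delta\|/4$. Let $\mu\ge0$ be the multiplier of the constraint $\|\beta\|_1\le2$. The KKT conditions are
\begin{equation}\label{eq:kkt}
|\ip{x_j}{\hat\xi}|\le2w_j+\mu,\qquad\hat\beta_j\ip{x_j}{\hat\xi}=(2w_j+\mu)|\hat\beta_j|,\qquad\mu\|\hat\beta\|_1=2\mu .
\end{equation}

\emph{Case of at least $N/2$ light blocks.} Take $\beta^*=0$, which conforms to every $A$. Choose $N/2$ columns with $2w_j\le\sqrt n/20$ from distinct blocks. They are orthogonal and have norm at least $\sqrt n/2$. Let $\Pi$ be the projection onto their span, and let $\Pi_X$ be the projection onto the column space of $X$. By \eqref{eq:kkt} and the monotonicity of $\psi$,
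\[
\|\Pi\hat\xi\|\le\sqrt{2N}\Big(\frac1{20}+\frac\mu{\sqrt n}\Big),\qquad2\mu\le\ip{\hat\xi}{\Delta}\le\ip{\xi}{\Delta}\le\|\Pi_X\xi\|\,\|\Delta\| .
\]
It follows that
\[
\|\Pi\xi\|\le\frac{\sqrt{2N}}{20}+\Big(\sqrt{\frac N{2n}}\,\|\Pi_X\xi\|+\frac14\Big)\|\Delta\| .
\]
The coordinates of $\xi$ are independent and uniform on $\{\pm1/2\}$. Thus $\E\|\Pi_X\xi\|^2=N/2$, and Khintchine's inequality gives $\E\|\Pi\xi\|\ge\sqrt{N/24}$. We take expectations and use the Cauchy--Schwarz inequality and $N\le\sqrt n$ to obtain
\[
\sqrt{N/24}-\sqrt{2N}/20\le\tfrac34\big(\E\|\Delta\|^2\big)^{1/2}.
\]
Hence $\E\|\Delta\|^2\ge N/36$, which is (a).

\emph{Case of at least $N/2$ heavy blocks.} Fix $N/2$ heavy blocks. Say that two elements of a signed support \emph{collide} if they have opposite signs and their columns are the two different vectors of one of these blocks.

List a uniform signed support in random order. A given pair of positions collides with a probability $q_1\ge1/(8N)$. Given this event, any other pair collides with probability at most $\{p/(2N)\}/(p-3)\le1/N$. There are $\binom s2\le N/2$ pairs, so by Bonferroni's inequality some pair collides with probability at least $\frac34\binom s2q_1\ge s^2/(50N)$.

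Suppose that $(j,1)$ and $(j',-1)$ collide. Write $x_j=(e+\epsilon f)/2$ and $x_{j'}=(e-\epsilon f)/2$, where $e=e_c$ and $f=\pm f_c$. Let $\beta^*_j=1$ and $\beta^*_{j'}=-1$, with all other entries zero. Let $b$ and $b'$ be the sums of the entries of $\hat\beta$ over the copies of $x_j$ and of $x_{j'}$. The component of $\Delta$ in the plane of $e$ and $f$ is
\[
\frac{b+b'}2\,e+\epsilon\Big(\frac{b-b'}2-1\Big)f .
\]
If $\|\Delta\|<\epsilon\sqrt n/2=n^{1/4}/2$, then $|b+b'|<1<b-b'$, so that $b>0>b'$. The block is heavy, so \eqref{eq:kkt} gives $\epsilon\ip{f}{\hat\xi}=\ip{x_j-x_{j'}}{\hat\xi}\ge\sqrt n/10$. Whether or not $\|\Delta\|<n^{1/4}/2$, we conclude that
\[
\|\Delta\|/4+|\ip{f}{\xi}|/\sqrt n\ge n^{1/4}/10 .
\]
The second term has expectation at most $1/2$, and $n^{1/4}\ge10$. Hence $\E\|\Delta\|\ge n^{1/4}/5$, which gives (b).
\end{proof}

\section{Summary}

For every design, suitable weights place Gaussian noise close to most of the faces of the dual polytope that correspond to sparse vectors. A single weighted Lasso, with weights fixed before the responses are seen, then has a fast oracle inequality on most supports without any Stabil Condition. Up to logarithms, the best possible rate is $s^2/(\delta n)$ outside a fraction $\delta$ of the supports, and $s\,n^{-3/4}$ on average over supports. Weights for the second rate can be computed in polynomial time. Whether this is also true of the first remains open.

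\end{document}
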